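\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,algorithm,algpseudocode,booktabs,xspace}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\skolem}{\textsc{Skolem}\xspace}
\newcommand{\spinv}{\textsc{SPInv}\xspace}
\newcommand{\ptp}{\textsc{P2P}\xspace}
\newcommand{\problembox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{Strong Invariants Are Hard for a Simple Reason}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of Skolem-Hardness for Single-Path Polynomial Loops}

\begin{abstract}
M\"ullner, Moosbrugger and Kov\'acs proved two reductions for single-path
loops with polynomial updates over the rationals: the \skolem problem reduces
to point-to-point reachability, and reachability reduces to computing the
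strongest polynomial invariant. We give a short proof of both. For the first,
we multiply the update of a linear loop by one of its variables. For the
second, a Turing reduction, we add a variable that records visits to the
target. We then run the loop until a visit is recorded or until discarding the
current state creates no new invariant. The only theorem used is Hilbert's
basis theorem. A variant based on variable elimination needs just one oracle
call, like the original reduction. Our proof also shows that, for rational
recurrences of order $k$, quadratic loops with $k$ variables suffice.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A polynomial invariant of a loop is a polynomial equation satisfied by every
state the loop visits. Finitely many of these equations imply all the others,
and together they form the \emph{strongest polynomial invariant}. It can be
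computed when the updates are affine~\cite{Kovacs08,HOPW23}, and it cannot be
computed when polynomial updates are combined with nondeterministic
choice~\cite{HOPW23}. Between these cases lie the loops that repeat a single
polynomial update. M\"ullner, Moosbrugger and Kov\'acs~\cite{MMK24} established
a lower bound for such loops, and this paper simplifies its proof.

\paragraph{Problem setting.}
Three problems are involved. All of their input data are rational.

\problembox{The \spinv Problem: From the update and the initial state of a
single-path polynomial loop, compute a basis of its ideal of polynomial
invariants.}

\problembox{The Point-To-Point Reachability Problem (\ptp): Decide whether a
single-path polynomial loop ever visits a specified target state.}

\problembox{The \skolem Problem: Decide whether some term of a linear
recurrence sequence equals $0$.}

We write $X\leq Y$ if $X$ can be solved with an oracle for $Y$. The main
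theorem of~\cite{MMK24} is that \spinv is \skolem-hard, and more precisely that
\[
  \skolem\leq\ptp\leq\spinv .
\]
There, the first reduction turns a recurrence of order $k$ into a loop of
degree $k+1$. It is verified by a lexicographic induction involving $k$
auxiliary sequences. The second reduction adds a running product and a counter
to the loop. It is verified by showing that a polynomial of a particular shape
must occur in a lexicographic Gr\"obner basis.

\paragraph{Connecting invariants and reachability.}
We keep the running product, but replace the counter and the Gr\"obner basis by
one observation. Suppose a variable is nonzero for a while and zero from then
on. Its value a fixed number of steps ahead is a polynomial in the present
state. Each state before the first zero is therefore separated from all later
states by a polynomial, so discarding that state creates a new invariant. By
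Hilbert's basis theorem, new invariants cannot keep appearing forever. This
tells us when to stop waiting for the zero.

\paragraph{Our contributions.}
\begin{itemize}
\item Section~\ref{sec:reach} proves $\skolem\leq\ptp$ using the quadratic
  update $x\gets x_1\cdot Ax$ (Theorem~\ref{thm:ptp}).
\item Section~\ref{sec:inv} proves $\ptp\leq\spinv$ from Hilbert's basis
  theorem alone, using several oracle calls (Theorem~\ref{thm:spinv}). Thus
  \spinv is \skolem-hard, already for quadratic loops
  (Corollary~\ref{cor:main}).
\item We add two refinements, on which the above results do not depend. With
  variable elimination, one oracle call is enough
  (Proposition~\ref{prop:one}). For \skolem, one call followed by evaluation at
  a single point is enough (Proposition~\ref{prop:direct}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

As in~\cite{MMK24}, invariants have coefficients in the field
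$\K=\overline{\Q}$ of algebraic numbers, where exact arithmetic is effective.
All proofs apply unchanged to $\K=\Q$. Sequences are indexed from $0$.

\subsection{Program Model}

A \emph{single-path polynomial loop}, or \emph{loop} for short, is a pair
$(F,s_0)$ consisting of an update $F\in\Q[z_1,\dots,z_m]^m$ and an initial state
$s_0\in\Q^m$. It has no guard, and all variables are updated simultaneously. Its
\emph{states} are $s_n=F^n(s_0)$, where $F^n$ is the $n$-fold composition of
$F$. Each $F^n$ is again a polynomial map.

\subsection{Ideals \& Strongest Invariants}

The \emph{invariant ideal} of a loop is
\[
  \I(F,s_0)=\{P\in\K[z_1,\dots,z_m]\mid P(s_n)=0\text{ for all }n\geq0\}.
\]
A \emph{basis} of an ideal is a finite generating set, and an oracle for \spinv
may return any basis of $\I(F,s_0)$. All polynomials of an ideal vanish at a
given point exactly when those of a basis do.

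\begin{theorem}[Hilbert's Basis Theorem {\cite[Ch.~2, \S5]{CLO}}]
\label{thm:hilbert}
Each ideal of $\K[z_1,\dots,z_m]$ is finitely generated. Equivalently, each
ascending chain of ideals in this ring is eventually constant.
\end{theorem}

\subsection{Recurrence Equations}

A \emph{linear recurrence sequence (LRS)} $u$ of order $k$ is given by rational
values $u(0),\dots,u(k-1)$ and an equation
$u(n+k)=\sum_{i=0}^{k-1}a_i\,u(n+i)$ with $a_i\in\Q$ and $a_0\neq0$. We
associate with $u$ the vectors $v_n$ and the linear map $A$ defined by
\[
  v_n=\bigl(u(n),\dots,u(n+k-1)\bigr),\qquad
  Ax=(x_2,\dots,x_k,\;a_0x_1+\dots+a_{k-1}x_k).
\]
Then $v_{n+1}=Av_n$, and $A$ is invertible because $a_0\neq0$.

\section{Hardness of Reachability in Quadratic Loops}\label{sec:reach}

\paragraph{Our reduction for $\skolem\leq\ptp$.}
The linear loop $(A,v_0)$ holds $u(n)$ in its first variable. Multiplying the
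whole update by this variable gives the loop
\begin{equation}\label{eq:quad}
  \boxed{\;x\gets v_0;\qquad
  \textbf{while }\star\textbf{ do }\ x\gets x_1\cdot Ax\;}
\end{equation}
We take the zero vector as the target.

\begin{example}
The recurrence $u(n+2)=2u(n+1)-u(n)$ with terms $3,2,1,0,-1,\dots$ yields the
update $(x_1,x_2)\gets(x_1x_2,\,2x_1x_2-x_1^2)$. The states are $(3,2)$,
$(6,3)$, $(18,0)$, $(0,-324)$, and then $(0,0)$ forever.
\end{example}

\paragraph{Correctness of $\skolem\leq\ptp$.}
Since $A$ is linear, the extra factors collect into a single scalar.

\begin{theorem}[Hardness of \ptp]\label{thm:ptp}
Loop~\eqref{eq:quad} visits the zero vector if and only if the LRS $u$ has a
zero. Hence $\skolem\leq\ptp$.
\end{theorem}

\begin{proof}
For any scalar $c$, the update sends $c\,v_n$ to $c^2u(n)\,v_{n+1}$. The $n$th
state is therefore $c_nv_n$, where $c_0=1$ and $c_{n+1}=c_n^2u(n)$. If $u(N)=0$,
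then $c_{N+1}=0$ and the loop visits the zero vector. If $u$ has no zero, then
no $c_n$ is zero, so the first coordinate $c_nu(n)$ of every state is nonzero.
\end{proof}

\section{Hardness of Computing the Strongest Invariant}\label{sec:inv}

Call a variable $f$ of a loop \emph{absorbing} if its update polynomial is a
multiple of $f$. We write $f_n$ for its value in the state $s_n$, so that
$f_n=0$ implies $f_{n+1}=0$.

\paragraph{Our reduction for $\ptp\leq\spinv$.}
Consider a loop $(p,w)$ with $k$ variables and a target $t\in\Q^k$.
Following~\cite{MMK24}, we record visits to $t$ in an absorbing variable:
\begin{equation}\label{eq:flag}
  \boxed{\;(x,f)\gets(w,1);\qquad
  \textbf{while }\star\textbf{ do }\
  (x,f)\gets\Bigl(p(x),\ f\cdot\sum_{i=1}^k(x_i-t_i)^2\Bigr)\;}
\end{equation}
We pass this loop to Algorithm~\ref{alg:zero}. In each round, the algorithm
checks whether the current state satisfies the strongest invariant of the loop
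restarted from the \emph{next} state.

\begin{algorithm}[htb]
\caption{Deciding whether an absorbing variable becomes zero}\label{alg:zero}
\begin{algorithmic}[1]
\Require A loop $(F,s_0)$ with an absorbing variable $f$, and an oracle for \spinv
\For{$n=0,1,2,\dots$}
  \State \textbf{if} $f_n=0$ \textbf{then return} \emph{yes}
  \State $B\gets$ the oracle's basis of $\I(F,s_{n+1})$
  \State \textbf{if} $b(s_n)=0$ for all $b\in B$ \textbf{then return} \emph{no}
    \label{line:test}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $p(x)=x+1$ and $w=0$. For the target $t=2$, the states of~\eqref{eq:flag}
are $(0,1),(1,4),(2,4),(3,0),(4,0),\dots$ In rounds $0$, $1$ and $2$, the
restarted loop has the respective invariants
\[
  f\cdot(x-2)^2(x-1)^2,\qquad f\cdot(x-2)^2,\qquad f,
\]
and each is violated by the current state. Round $3$ returns \emph{yes}.

For the target $t=-1$, the states are $(n,(n!)^2)$. Factorials outgrow all
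polynomials, so the restarted loop has no nonzero invariant, and round $0$
returns \emph{no}.
\end{example}

\paragraph{Correctness of $\ptp\leq\spinv$.}
The three invariants in the example give the value of $f$ two, one and zero
steps ahead. The general argument uses the same polynomials.

\begin{lemma}[Zeros of Absorbing Variables]\label{lem:zero}
For every loop with an absorbing variable $f$, Algorithm~\ref{alg:zero}
terminates. It returns \emph{yes} if and only if $f_n=0$ for some $n$.
\end{lemma}

\begin{proof}
Let $\I_n=\I(F,s_n)$ be the ideal of polynomials vanishing at
$s_n,s_{n+1},\dots$ Then
\[
  \I_n=\{P\in\I_{n+1}\mid P(s_n)=0\}.
\]
So these ideals form an ascending chain, and the test in line~\ref{line:test}
succeeds exactly when $\I_n=\I_{n+1}$. By Theorem~\ref{thm:hilbert}, the
algorithm terminates. If $f$ is never zero, its answer can only be \emph{no}.

Now suppose that $f$ is zero for the first time in $s_N$. For $n<N$, let $P$ be
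the $f$-component of the polynomial map $F^{N-1-n}$. Then
\[
  P(s_n)=f_{N-1}\neq0
  \qquad\text{and}\qquad
  P(s_{n+j})=f_{N-1+j}=0\quad\text{for all }j\geq1 .
\]
Thus $P\in\I_{n+1}\setminus\I_n$, and round $n$ returns no answer. The algorithm
therefore reaches round $N$ and returns \emph{yes}.
\end{proof}

\begin{theorem}[Hardness of \spinv]\label{thm:spinv}
An oracle for \spinv decides \ptp. In symbols, $\ptp\leq\spinv$.
\end{theorem}

\begin{proof}
In loop~\eqref{eq:flag}, the variable $f$ is absorbing and
$f_n=\prod_{j<n}\lVert p^j(w)-t\rVert^2$, where the norm is the Euclidean one on
$\Q^k$. Hence $f$ becomes zero exactly when $(p,w)$ visits $t$.
Lemma~\ref{lem:zero} decides this.
\end{proof}

The chain $\skolem\leq\ptp\leq\spinv$ is now proved. When the two reductions are
combined, the additional variable can even be left out.

\begin{corollary}[\skolem-Hardness of \spinv]\label{cor:main}
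The \skolem problem for rational LRS of order $k$ reduces to \spinv for loops
with $k$ variables and homogeneous quadratic updates.
\end{corollary}

\begin{proof}
The variable $x_1$ of loop~\eqref{eq:quad} is absorbing. By the proof of
Theorem~\ref{thm:ptp}, its values $c_nu(n)$ include $0$ exactly when $u$ has a
zero. Apply Lemma~\ref{lem:zero}, and note that all oracle calls use the update
of~\eqref{eq:quad}.
\end{proof}

\paragraph{Reductions with one oracle call.}
The reduction in~\cite{MMK24} calls its oracle once, whereas
Algorithm~\ref{alg:zero} may call it repeatedly. We recover the single call
using textbook variable elimination: from a basis of an ideal $\I$ and a
variable $f$, one can compute a generator of the principal ideal
$\I\cap\K[f]$~\cite[Ch.~3, \S1]{CLO}.

\begin{proposition}[One Call Suffices]\label{prop:one}
From a basis of $\I(F,s_0)$, one can decide whether a given absorbing variable
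$f$ becomes zero. Hence Theorem~\ref{thm:spinv} and Corollary~\ref{cor:main}
hold with one oracle call.
\end{proposition}

\begin{proof}
Let $S=\{f_n\mid n\geq0\}$. Since $f$ is absorbing, $0\in S$ implies that $S$ is
finite. Compute a generator $q$ of $\I(F,s_0)\cap\K[f]$, which is the ideal of
univariate polynomials vanishing on $S$. If $S$ is infinite, then $q=0$.
Otherwise $q$ is a nonzero constant times $\prod_{c\in S}(f-c)$. So $0\in S$ if
and only if $q\neq0$ and $q(0)=0$.
\end{proof}

For \skolem, invertibility of $A$ lets us avoid both repeated calls and
elimination.

\begin{proposition}[One Evaluation Suffices for \skolem]\label{prop:direct}
For an LRS $u$, let $F(x,f)=(Ax,\,x_1f)$ and $s_0=(v_0,1)$. Then $u$ has no zero
if and only if every polynomial in $\I(F,s_1)$ vanishes at $s_0$.
\end{proposition}

\begin{proof}
Here $s_n=(v_n,f_n)$ with $f_n=\prod_{j<n}u(j)$, and the stated condition means
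$\I_0=\I_1$. If $u$ has a zero, then $f$ first vanishes at some index $N\geq1$,
and the proof of Lemma~\ref{lem:zero} gives $\I_0\neq\I_1$.

Suppose that $u$ has no zero, and let $\ell(x)$ be the first coordinate of
$A^{-1}x$. If $P$ has degree $d$ in $f$, then
\[
  P^*(x,f)=\ell(x)^d\,P\bigl(A^{-1}x,\ f/\ell(x)\bigr)
\]
is a polynomial, and $P^*(s_{j+1})=u(j)^dP(s_j)$ for all $j\geq0$. Hence
$P\in\I_{n+1}\setminus\I_n$ implies $P^*\in\I_{n+2}\setminus\I_{n+1}$. If
$\I_0\neq\I_1$, the whole chain would thus be strictly ascending, contrary to
Theorem~\ref{thm:hilbert}.
\end{proof}

\paragraph{Summary of the reductions.}
Table~\ref{tab:summary} compares the two proofs.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}lp{0.36\linewidth}p{0.36\linewidth}@{}}
\toprule
 & M\"ullner et al.~\cite{MMK24} & This paper\\
\midrule
$\skolem\leq\ptp$
 & degree $k+1$; lexicographic induction with $k$ auxiliary sequences
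 & degree $2$; one scalar recurrence\\[3pt]
$\ptp\leq\spinv$
 & two new variables; analysis of a Gr\"obner basis (one call)
 & one new variable; Hilbert's theorem (several calls) or elimination (one call)\\[3pt]
$\skolem\leq\spinv$
 & $k+2$ variables, or $k+1$ for integer sequences
 & $k$ variables for rational sequences\\
\bottomrule
\end{tabular}
\medskip
\caption{Constructions and proof ingredients, where $k$ is the order of the LRS.}
\label{tab:summary}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Strongest Invariants.}
The closest work is~\cite{MMK24}. The chain of reductions is due to its authors,
and we know of no other proof of it. We take from them the running product
in~\eqref{eq:flag}, as well as the plan of rescaling an LRS so that a zero
collapses the state. Their Gr\"obner basis argument adapts one of
Kauers~\cite{Kauers05}. They also sketch a reduction for integer sequences that
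tests whether the set of states is finite. Proposition~\ref{prop:one} is in that
spirit, but it inspects one variable and needs no growth argument. Keeping a
scalar multiple of a simulated configuration, and sending unwanted runs to the
origin, appears earlier in the undecidability proof of Hrushovski
et al.~\cite{HOPW23}. Loop~\eqref{eq:quad} is a bare form of that device.

\paragraph{Ascending Chains.}
Hilbert's basis theorem is the usual termination argument for checking that a
given polynomial vanishes in \emph{all} reachable
states~\cite{MOS04,BDSW17,BellSun26}. The stabilization of the Zariski closures
of the tails of an orbit is likewise a familiar fact in arithmetic dynamics;
see~\cite{BGT16} for that subject. Lemma~\ref{lem:zero} turns this fact into a
stopping rule for deciding, with an oracle, whether a variable vanishes in
\emph{some} state.

\paragraph{The \skolem Problem and Reachability.}
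Decidability of \skolem was open when~\cite{MMK24} appeared. It has since been
announced in preprints of December 2026, among
them~\cite{JianHe26,Kravatskiy26}, which we neither use nor verify. A decision
procedure would make the mere existence of a Turing reduction from \skolem
automatic, although by a far longer argument. It would not give
$\ptp\leq\spinv$. Nor would it give the efficiency of Theorem~\ref{thm:ptp} and
Proposition~\ref{prop:direct}, whose instances are built in polynomial time.

For a single polynomial map, Moosbrugger~\cite{Moosbrugger26} shows that
positivity along an orbit is undecidable, and Bell~\cite{Bell26} shows the same
for reachability from one variety to another. To our knowledge, it remains open
whether \ptp is decidable and whether \spinv is computable.

\section{Conclusion}\label{sec:conclusion}

We derived $\skolem\leq\ptp\leq\spinv$ for single-path polynomial loops over
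$\Q$ from two facts. A scalar factor passes through a linear update, and the
invariant ideals of the tails of a run grow strictly until an absorbing variable
that is going to vanish has done so. The transfer of this hardness to moment
invariants in~\cite{MMK24} needs no simplification, since the first moments of a
deterministic loop are the values of its variables. We have not revisited the
other probabilistic results of that paper.

\end{document}
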